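# How Gradient Descent Learns a Whole Symmetry Group from a Finite Subgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent trained in a few environments often has to act in transformed copies of them. Existing symmetry-based guarantees for distilled policies concern infinitely wide networks in the kernel regime, and are informative only when every test transformation is close to a training transformation. We prove that networks can extrapolate much further. A fully connected network with two hidden layers of polynomial width, trained by gradient descent with one large initial step, learns any invariant teacher in *every* context of an unknown compact group. It needs only a finite subgroup with the same low-degree invariants. Four rotations suffice for $SO(2)$, 24 transformations for $O(3)$, and $2d^2$ for $O(d)$ when $d$ is a power of two. In contrast, for $d\ge3$ there are teachers that ReLU ensembles in the kernel regime cannot learn from *any* finite subgroup of $O(d)$. We also give a guarantee for random training contexts that applies to every compact group.

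## 1 Introduction

Zero-shot policy transfer asks an agent to perform well in environments, or *contexts*, that were withheld during training (Kirk et al., 2023). Weltevrede et al. (2025) model the variation between contexts by a symmetry group $G$, of which training reveals a finite subgroup $B$. For an ensemble of $N$ infinitely wide distilled policies, they bound the loss in return by $O(\kappa+N^{-1/2})$, with constants that depend on the data. Here

$$\kappa=\max_{g\in G}\min_{b\in B}\|g-b\|_{\mathrm{op}}.$$

However, this bound describes interpolation between nearby contexts. Making $\kappa$ small takes a number of contexts exponential in $\dim G$. For rotations in three or more dimensions, no sequence of finite subgroups makes it tend to zero (Turing, 1938). The underlying question therefore remains: can a network with no built-in symmetry learn an invariance that extends far beyond the transformations it has seen?

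We show that it can. A wide hidden layer acts as an ensemble of random features. One gradient step combines these features into a quantity that is nearly invariant under all of $G$. This quantity may be a poor policy, but it identifies the orbit of the state, and the next layer converts it into the correct action. Our contributions are:

- We prove that gradient descent on a finite network learns every invariant teacher, uniformly over all contexts (Theorem 1). The training contexts can be a small subgroup or a random sample (Corollaries 1 and 2).
- We show that the quantity governing this guarantee is optimal, up to polynomials, among signals available at initialisation (Theorem 2).
- We prove that feature learning is essential. On a problem that our network solves from 24 contexts, ReLU kernel ensembles fail for every finite subgroup, ensemble size and training time (Theorem 3).

## 2 Background

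### 2.1 Policy distillation

We use the setting of Weltevrede et al. (2025), with one group element per context. Let $G\le O(D)$ be compact, and let $\mathbb E_g$ denote its Haar average. Fix base states $s_1,\dots,s_m$, with $m\ge2$, on distinct orbits. We take them to be unit vectors, which can be arranged by rescaling and appending an invariant coordinate.

In context $g$, an optimal deterministic teacher visits the states $gs_j$ and takes action $y_j\in[-1,1]$ at $gs_j$. Vector actions can be treated coordinatewise. A student that agrees with the teacher at all these states obtains optimal return in every context, whatever the dynamics and rewards.

The learner receives the triples $(gs_j,j,y_j)$ for $g$ in a finite multiset $C_{\rm train}\subset G$. It is told neither $G$ nor $g$. In a deterministic environment, $j$ is the time step. It is not an input to the policy. We write $\hat{\mathbb E}_g$ for the average over $C_{\rm train}$.

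### 2.2 Symmetry groups

The entries of the tensor $\tau_k(s)=\mathbb E_g(gs)^{\otimes k}$ span the homogeneous $G$-invariant polynomials of degree $k$. Define

$$\delta_p=\min_{i\ne j}\ \max_{1\le k\le p}\|\tau_k(s_i)-\tau_k(s_j)\|^2 .$$

Thus $\delta_p>0$ exactly when invariants of degree at most $p$ distinguish the base states. This holds for some $p$, since polynomial invariants separate the orbits of a compact group.

### 2.3 Ensembles and invariance

A *kernel ensemble* is the average of $N\le\infty$ independently initialised, infinitely wide networks trained on squared loss in the neural tangent kernel regime. Its expected output over initialisations follows kernel gradient flow from zero, for the tangent kernel $\Theta$ (Jacot et al., 2018; Lee et al., 2019). This is the only property we use.

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive constants. They are absolute unless stated otherwise.

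## 3 Related work

Gerken and Kessel (2024) and Nordenfors and Flinth (2024) show that infinite ensembles inherit the symmetry used for augmentation. Weltevrede et al. (2025, 2026) use the discrepancy $\kappa$ of Gerken and Kessel to obtain guarantees in reinforcement learning. Perin and Deny (2025) show that kernel networks generalise over partially observed cyclic orbits only under favourable local geometry. Tahmasebi et al. (2026) and Tahmasebi and Weber (2026) approximate full augmentation by a few random elements, for projection estimators and gradients respectively. Soleymani et al. (2026) give dedicated algorithms for invariant regression and symmetry discovery. To our knowledge, no earlier result shows that a finite trained network learns arbitrary invariant targets on a continuous group from a fixed finite subgroup.

The closest technique is that of Nichani et al. (2023). They show that one gradient step on the middle layer of a three-layer network produces a kernel-smoothed target, of which the last layer can then learn a function. We use this mechanism; see also Ba et al. (2022) on large first steps. Their guarantees, and those of Fu et al. (2025), concern layerwise training and average error on the training distribution. Ren et al. (2023) analyse joint training for a particular radial target. Our guarantee covers every compact group and every invariant teacher, and holds uniformly on contexts that have probability zero during training.

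## 4 Generalisation through learned invariance

Our student has two hidden layers of width $M$:

$$f(x)=a_0+M^{-1/2}\big\langle a,\,(W\phi(x)+b)_+\big\rangle,\qquad \phi(x)=M^{-1/2}\sigma(Ux+\beta).$$

The activation $\sigma$ is any 1-Lipschitz function with $|\sigma(0)|\le1$. Given an accuracy $\epsilon\in(0,1]$ and a weight scale $\alpha\in(0,1]$, we train it as follows.

1. **Targets.** Set $z_j=y_j+\xi_j$, with independent $\xi_j$ uniform on $[-\epsilon/2,\epsilon/2]$. Let $\bar z$ be the mean of the $z_j$.
2. **Initialisation.** Independently draw $U_{il}\sim N(0,\alpha^2)$, $\beta_i\sim N(0,1)$, $b_i$ uniform on $[0,1]$, and uniform signs $r_i$. Set $a=r/\sqrt M$ and $W=0$. Choose $a_0$ so that the initial constant output is $\bar z$.
3. **Updates.** Run gradient descent on **all** parameters with loss $\frac1{2m}\sum_j\hat{\mathbb E}_g(f(gs_j)-z_j)^2$. Take one step of size $M/36$, followed by $T$ steps of size $1/5$.

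At initialisation, the first layer defines a kernel on the sphere:

$$K(x,x')=\mathbb E\langle\phi(x),\phi(x')\rangle=\sum_{k\ge0}w_k\langle x,x'\rangle^k,\qquad w_k\ge0,\quad |K|\le6.$$

Let $\mu_j(x)=\mathbb E_gK(x,gs_j)$, which is $G$-invariant, and let $\Gamma_{ij}=\mu_j(s_i)$.

**Definition 1 (Contrast).** *The contrast between two orbits is*

$$\chi_{ij}=\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}=\sum_kw_k\|\tau_k(s_i)-\tau_k(s_j)\|^2. \tag{1}$$

*We set $\chi=\min\{1,\min_{i\ne j}\chi_{ij}\}$.*

The quantity $\chi_{ij}$ is a squared maximum mean discrepancy (Gretton et al., 2012).

**Definition 2 (Kernel discrepancy).** *The kernel discrepancy of the training contexts is*

$$\omega=\max_j\ \sup_{\|x\|=1}\big|\hat{\mathbb E}_gK(x,gs_j)-\mu_j(x)\big|.$$

Unlike $\kappa$, this compares averages. It can be tiny even when most contexts are far from every training context.

### 4.1 Bounding the performance

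**Theorem 1.** *Suppose $\chi>0$ and put $R=m^5(\epsilon\chi)^{-3/2}$. Assume*

$$\omega\le c\,\epsilon/R,\qquad T\ge CmR^2/\epsilon^2,\qquad M\ge C(D^3+T^4).$$

*For every teacher, with probability at least $4/5$, the trained network satisfies*

$$\max_j\ \sup_{g\in G}|f(gs_j)-y_j|\le\epsilon,\qquad \sup_{\|x\|=1}\ \sup_{g\in G}|f(gx)-f(x)|\le\epsilon .$$

*The median of $N$ independently seeded students satisfies the first bound with probability at least $1-e^{-N/6}$. If distinct teacher actions differ by more than $2\epsilon$, rounding to the nearest action in the dataset then gives exactly optimal return in every context.*

*Proof sketch.* The first step creates a feature that is nearly constant on each full orbit. Perturbing the targets ensures that different orbits receive well-separated values. The remaining steps fit a function of this feature. Appendix A gives the full proof. ∎

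The theorem gives two ways to choose the distillation data, both proved in Appendix B.

**Corollary 1 (Finite subgroups).** *Suppose $\delta_p>0$. Let $C_{\rm train}=B$ be a finite subgroup such that every $B$-invariant polynomial of degree at most $3p/2$ is $G$-invariant. Let $\sigma$ be smooth and non-affine, with each derivative of positive order bounded, such as softplus or tanh. Set*

$$\alpha=c_{\sigma,p}\,\delta_p^{3/2}\epsilon^{5/2}m^{-5}.$$

*For fixed $\sigma$ and $p$, the conclusions of Theorem 1 hold with $M$ and $T$ polynomial in $D,m,1/\epsilon,1/\delta_p$.*

The subgroup does not have to grow as $\epsilon$ decreases or the teacher becomes more complicated.

**Corollary 2 (Random contexts).** *Let $G$ be any compact group, let $\sigma$ be ReLU, and let $\alpha=1$. Then $\chi\ge cp^{-3}\delta_p$ for every $p$. The condition on $\omega$ holds with probability at least $1-\eta$ for*

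$$n\ge Cm^{10}\epsilon^{-5}\chi^{-3}\log(m/\eta)$$

*independent Haar-distributed training contexts.*

### 4.2 How restrictive is the contrast?

Another architecture might detect a difference between two orbits that the ReLU kernel misses. At initialisation, and in an unknown orientation, this can give only a polynomial advantage.

**Theorem 2.** *Let $D\ge5$, and suppose orbits $i$ and $j$ are at distance at least $\rho\in(0,1]$. For a measurable statistic $\varphi:S^{D-1}\to[-1,1]$ and Haar-distributed $Q\in O(D)$, put*

$$\lambda=\mathbb E_Q\big(\mathbb E_g\varphi(Qgs_i)-\mathbb E_g\varphi(Qgs_j)\big)^2.$$

*For ReLU with $\alpha=1$, we have $\chi_{ij}\ge c\rho^{12}\lambda^8$.*

*Proof.* See Appendix C. ∎

For example, $\varphi$ can be a clipped gradient coordinate of any network at initialisation. Measuring alignment under a random rotation follows Abbe and Boix-Adserà (2022). Thus, if each pair of orbits has inverse-polynomial distance and inverse-polynomial signal for *some* statistic, our network learns every teacher with polynomial resources.

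## 5 Examples

### 5.1 Reacher with rotational symmetry

In the Reacher problem of Weltevrede et al. (2025), $SO(2)$ rotates several planar points and $B$ consists of the four right-angle rotations. Write the points as complex numbers $\zeta_i$. The quadratic invariants $\zeta_i\bar\zeta_j$ determine the orbit.

A monomial with $k$ unconjugated and $l$ conjugated factors is $B$-invariant exactly when $4\mid k-l$. In degree at most three, this forces $k=l$. Corollary 1 therefore applies with $p=2$. Four contexts suffice at every angle and every accuracy, although $\kappa\approx0.77$.

### 5.2 Rotations in higher dimensions

Let $G=O(d)$ act on the columns of a state matrix $S$. The Gram matrix $S^\top S$ determines the orbit, and

$$\|\tau_2(S)-\tau_2(S')\|^2=\|S^\top S-S'^\top S'\|_F^2/d.$$

Suppose $-I\in B$ and only scalar matrices commute with $B$. Then $B$ has no invariants of odd degree. Averaging a bilinear form over $B$ gives a multiple of the inner product, so its quadratic invariants are $G$-invariant. Corollary 1 again applies with $p=2$. Two examples, both consisting of signed permutation matrices, are:

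- For $d=3$, the 24 combinations of cyclic shifts and sign changes.
- For $d=2^k$, the $2d^2$ matrices $\pm P_1\otimes\dots\otimes P_k$, with $P_i\in\{I,X,Z,XZ\}$. Here $X$ swaps two coordinates and $Z=\operatorname{diag}(1,-1)$. These matrices span all $d\times d$ matrices.

For a comparison with kernel ensembles, let $d\ge3$ and let $m\ge3d$ be even. Define

$$t_j=\frac{j-(m+1)/2}{m},\qquad s_j=\frac1{\sqrt2}\Big(e_1,\ t_je_1+\sqrt{1-t_j^2}\,e_2\Big),\qquad y_j=(-1)^j. \tag{2}$$

The action oscillates with the angle between two vectors, as in the depth separation of Daniely (2017). Here $\delta_2\ge1/(2dm^2)$. Our network therefore learns this teacher in polynomial time, from the subgroups above or from $\operatorname{poly}(m,d,1/\epsilon)$ random contexts.

**Theorem 3.** *Let $\hat\pi$ be a kernel ensemble of any size, trained for any time on (2).*

*(a) Suppose the reproducing kernel Hilbert space of $\Theta$ is the Sobolev space $H^d(S^{2d-1})$, with equivalent norm. There is $c=c(d,\Theta)>0$ such that*

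$$\frac1m\sum_j\mathbb E_g\,\mathbb E_{\rm init}|\hat\pi(gs_j)-y_j|\ge\frac12$$

*whenever $|C_{\rm train}|\le cm^{2d-3}$. If $m\ge1/c$, the same bound holds when $C_{\rm train}$ is any finite subgroup, regardless of its order.*

*(b) Let $\Theta$ be any inner-product kernel, even one chosen depending on $m$. If $C_{\rm train}$ consists of signed permutation matrices, then $y_j\,\mathbb E_{\rm init}\hat\pi(gs_j)\le0$ for some $g$ and $j$.*

*Proof.* See Appendix D. ∎

Part (a) covers fully connected ReLU networks with biases, of any fixed depth. Their tangent kernels on $S^{D-1}$ have eigenvalues of order $(1+\ell)^{-D}$ at harmonic degree $\ell$ (Geifman et al., 2020; Chen and Xu, 2021). Part (b) shows that a smooth activation and small weights alone do not explain Corollary 1.

## 6 Discussion and limitations

Our convergence proof uses a zero-initialised middle layer and one large step. All layers are updated afterwards, but the hidden layers move very little. We do not prove convergence for a constant step size.

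The mechanism producing invariance is less dependent on this schedule. Suppose the first layer is frozen and infinitely wide, $W$ starts at zero, and training uses a subgroup $B$. For any step sizes and any layers above, each second-layer pre-activation remains a constant plus a combination of the functions $\hat{\mathbb E}_gK(\cdot,gs_j)$. This follows by induction: these functions are $B$-invariant, so the back-propagated error at a training state depends only on $j$.

We assume finitely many base states, whose indices are available for perturbing the targets. Theorem 2 does not bound algorithms that adapt their statistics to the data. The polynomial exponents are large and have not been optimised, and we report no experiments.

## 7 Conclusion

A distilled policy can generalise over a whole continuous group without training contexts that cover it. For a network that learns features, it is enough that those contexts reproduce a few moments of the group. For kernel ensembles, even arbitrarily large finite subgroups can fail.

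## Appendix A: Proof of Theorem 1

### A.1 Random features

With probability at least $19/20$,

$$\sup_{\|x\|=\|x'\|=1}|\langle\phi(x),\phi(x')\rangle-K(x,x')|\le M^{-1/4}. \tag{3}$$

Indeed, the summands have bounded sub-exponential norm. Bernstein's inequality gives half this error on all pairs from a $1/M$-net, except with probability $2(3M)^{2D}e^{-c\sqrt M}$. Also $\|U\|_{\rm op}\le C\sqrt M$, except with probability $e^{-M}$. On these events both kernels are $C$-Lipschitz in each argument, which extends the estimate to the sphere. The failure probabilities are small because $M\ge CD^3$. In particular, $\|\phi(x)\|^2\le7$.

### A.2 The first step

Initially the output is constant and the residual has mean zero. Hence the gradients for $a_0,a,b$ vanish. Those for $U,\beta$ vanish because $W=0$. All second-layer units are active, so the first step gives

$$W=rv^\top,\qquad v=\frac1{36m}\sum_l(z_l-\bar z)\,\hat{\mathbb E}_g\phi(gs_l).$$

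Define

$$h(x)=\langle v,\phi(x)\rangle,\qquad \bar h(x)=\frac1{36m}\sum_l(z_l-\bar z)\mu_l(x).$$

Since $|z_l-\bar z|\le3$, we have $\|v\|\le1$, $|h|\le1$ and $|\bar h|\le1/2$. The function $\bar h$ is $G$-invariant, and (3) gives

$$\sup_{\|x\|=1}|h(x)-\bar h(x)|\le(\omega+M^{-1/4})/12\le c\epsilon/R. \tag{4}$$

Put $u_j=\bar h(s_j)$. In the linear expression for $u_i-u_j$, the coefficients of $z_i$ and $z_j$ differ by $\chi_{ij}/(36m)$. One of them therefore has magnitude at least $\chi/(72m)$. Conditioning on the other targets yields

$$\Pr(|u_i-u_j|<\Delta)\le144m\Delta/(\epsilon\chi).$$

Set $\Delta=\epsilon\chi/(720m^3)$. With probability at least $9/10$, all the $u_j$ are $\Delta$-separated. By (4), we also have $|h(gs_j)-u_j|\le\Delta/4$ for every $g\in G$.

### A.3 An interpolating output layer

As a function of $u=h(x)$, unit $i$ is $(b_i+r_iu)_+$. Its kink $-r_ib_i$ is uniform on $[-1,1]$ and independent of the $u_j$.

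Between each pair of consecutive values $u_j$, choose an interval $J$ of length $\Delta/4$. We can place it at distance at least $\Delta/4$ from both values and on one side of zero. By a Chernoff bound, with probability at least $19/20$, the first and last thirds of every such interval each contain at least $M\Delta/48$ kinks.

All units with kinks in $J$ have the same sign $r_i$. Subtract the average of the units in its last third from the average of those in its first third. The result is zero on one side of $J$. On the other side it is a constant of magnitude at least $\Delta/12$.

Scale this function so that its jump equals the difference between the two targets, which has magnitude at most $3$. If a third contains $n_0$ kinks, its contribution to $\|a\|^2$ is at most

$$n_0\Big(\frac{36\sqrt M}{\Delta n_0}\Big)^2\le C\Delta^{-3}.$$

Sum these functions, which use disjoint sets of units, and add an output bias of magnitude at most $3m$. This gives output parameters $\theta^*=(a^*,a_0^*)$ that fit every $z_j$ exactly on its whole orbit, with

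$$\|\theta^*\|^2\le Cm\Delta^{-3}\le CR^2.$$

The events used so far hold together with probability at least $4/5$. The remaining argument is deterministic.

### A.4 Training with frozen hidden layers

Write $f(x)=\langle\theta,\psi_\zeta(x)\rangle$, where

$$\zeta=(U,\beta,W,b),\qquad \psi_\zeta(x)=\big(M^{-1/2}(W\phi(x)+b)_+,\,1\big).$$

Let $\theta_1,\zeta_1$ be the parameters after the first step. Then $\|\theta_1\|\le3$ and $\|\psi_{\zeta_1}(x)\|^2\le5$.

First consider the iterates $\bar\theta_t$ obtained by holding $\zeta=\zeta_1$. The loss is a convex quadratic with Hessian at most $5I$, and it vanishes at $\theta^*$. A gradient step of size $1/5$ is therefore non-expansive and fixes $\theta^*$. Hence $\|\bar\theta_t\|\le CR$ throughout. After $T$ steps, the standard bound for smooth convex minimisation gives loss at most $CR^2/T$.

Let $\bar f$ be the resulting network. By the choice of $T$, for each $j$ there is a training context $g$ with

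$$|\bar f(gs_j)-z_j|\le\epsilon/8. \tag{5}$$

Moreover, $\bar f$ is a function of $h$ with Lipschitz constant at most $M^{-1/2}\|a\|_1\le CR$. By (4) and the invariance of $\bar h$,

$$|\bar f(gx)-\bar f(x)|\le\epsilon/8\qquad\text{for all }g\in G,\ \|x\|=1. \tag{6}$$

### A.5 Training all layers

If $\|\zeta-\zeta_1\|\le1$, then $\|\phi(x)\|\le C$ and $\|W\|_{\rm op}\le2\sqrt M$. The vector $\phi(x)$ has moved by at most $\sqrt{2/M}$. Since both activations are 1-Lipschitz,

$$\|\psi_\zeta(x)-\psi_{\zeta_1}(x)\|\le CM^{-1/2},\qquad \|\nabla_\zeta f(x)\|\le CM^{-1/2}\|\theta\|.$$

For the second inequality, the gradients in $b$, $W$ and $(U,\beta)$ are bounded respectively by

$$M^{-1/2}\|a\|,\qquad M^{-1/2}\|a\|\|\phi(x)\|,\qquad \sqrt2\,M^{-1}\|W\|_{\rm op}\|a\|.$$

These bounds hold for any choice of derivative in $[-1,1]$ at a kink.

As long as $\|\zeta_t-\zeta_1\|\le1$ and $\|\theta_t-\bar\theta_t\|\le1$, every residual is at most $CR$. A step then moves $\zeta$ by at most $CR^2M^{-1/2}$. The update of $\theta$ differs from the frozen update at the same point by at most $CRM^{-1/2}$.

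By non-expansiveness and induction, both distances stay below $CTR^2M^{-1/2}<1$. Since $R^2/\epsilon\le T$ and $M\ge CT^4$,

$$\sup_{\|x\|=1}|f(x)-\bar f(x)|\le CTR^2M^{-1/2}\le\epsilon/8.$$

Combining this with (5), (6) and $|z_j-y_j|\le\epsilon/2$ proves both bounds.

Finally, Hoeffding's inequality shows that more than half of $N$ independent students succeed, except with probability $e^{-2(0.3)^2N}\le e^{-N/6}$. Their median is then accurate at every state $gs_j$. Under the action-gap assumption, rounding recovers $y_j$. ∎

## Appendix B: Proofs of the corollaries

### B.1 Corollary 1

We combine the principle behind invariant cubature (Sobolev, 1962) with the flat limit of smooth kernels (Driscoll and Fornberg, 2002). Constants in this subsection depend on $\sigma$ and $p$.

Let $q=\lfloor3p/2\rfloor$. For $k\le q$, the polynomial $x\mapsto\hat{\mathbb E}_g\langle x,gs_j\rangle^k$ is $B$-invariant. By assumption it equals its $G$-average, which is $\mathbb E_g\langle x,gs_j\rangle^k$. Hence $\omega\le2\sum_{k>q}w_k$.

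For independent standard Gaussians $Z,\beta$, the Hermite expansion gives

$$w_k=\frac{\alpha^{2k}}{k!}\,\mathbb E_\beta\big(\mathbb E_Z\sigma^{(k)}(\alpha Z+\beta)\big)^2.$$

A non-affine Lipschitz function is not a polynomial, so no derivative of $\sigma$ vanishes identically. Dominated convergence gives $w_k\ge c\alpha^{2k}$ for $1\le k\le p$ and sufficiently small $\alpha$. By (1), $\chi\ge c\alpha^{2p}\delta_p$.

Parseval's identity for the derivative of order $q+1$ gives

$$\sum_{k>q}w_k\le\sum_{k>q}\frac{k!\,w_k}{(k-q-1)!}\le\alpha^{2q+2}\|\sigma^{(q+1)}\|_\infty^2.$$

Since $2q+2\ge3p+1$, we obtain $\omega/\chi^{3/2}\le C\alpha\delta_p^{-3/2}$. The stated choice of $\alpha$ therefore meets the condition on $\omega$. It also makes $1/\chi$, and hence the required $T$ and $M$, polynomial. ∎

### B.2 Corollary 2

For ReLU with $\alpha=1$, we have $K(x,x')=A((1+\langle x,x'\rangle)/2)$, where

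$$A(u)=\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)/\pi.$$

All Taylor coefficients of $A$ are nonnegative. Since $A''(u)=1/(\pi\sqrt{1-u^2})$, the coefficient of $u^{2k}$ is at least $c(k+1)^{-5/2}$. Expanding $((1+t)/2)^{2k}$ gives

$$w_k\ge c(k+1)^{-5/2}\binom{2k}{k}4^{-k}\ge c(k+1)^{-3}. \tag{7}$$

With (1), this proves the bound on $\chi$.

In the reproducing kernel Hilbert space of $K$, each $K(\cdot,gs_j)$ has norm at most $\sqrt6$. The expected distance between its empirical mean and $\mu_j$ is therefore at most $\sqrt{6/n}$. McDiarmid's inequality, a union bound over $j$ and the reproducing property give $\omega\le C\sqrt{\log(m/\eta)/n}$ with probability at least $1-\eta$. ∎

## Appendix C: Proof of Theorem 2

Assume $\lambda>0$. Let $\nu_i,\nu_j$ be the uniform distributions on the two orbits, and put $\nu=\nu_i-\nu_j$. Let $P_\ell$ be the Gegenbauer polynomials for $S^{D-1}$, normalised by $P_\ell(1)=1$. They are positive semidefinite kernels bounded by one. We use the identities (Atkinson and Han, 2012)

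$$tP_\ell(t)=\frac{\ell+D-2}{2\ell+D-2}P_{\ell+1}(t)+\frac{\ell}{2\ell+D-2}P_{\ell-1}(t), \tag{8}$$

$$P_\ell(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^\ell, \tag{9}$$

where $\xi$ is one coordinate of a uniform point of $S^{D-2}$.

Set $E_\ell=\iint P_\ell(\langle x,x'\rangle)\,d\nu\,d\nu\ge0$. If $\varphi_\ell$ is the degree-$\ell$ harmonic component of $\varphi$, the addition formula gives

$$\mathbb E_Q\,\varphi(Qx)\varphi(Qx')=\sum_\ell\|\varphi_\ell\|_2^2P_\ell(\langle x,x'\rangle).$$

Thus $\lambda=\sum_\ell\|\varphi_\ell\|_2^2E_\ell$. The weights sum to at most one, so $E_\ell\ge\lambda$ for some $\ell\ge1$. Fix this $\ell$ and set $k=\lceil4\rho^{-2}\log(64/\lambda)\rceil$.

**Case 1: $\ell\le64k/\lambda$.** Read (8) as the transition rule of a nearest-neighbour Markov chain $X_n$ started at zero. Then $t^n=\mathbb E P_{X_n}(t)$.

The chain moves upwards with probability at least $1/2$, so $X_n^2-n$ is a submartingale. Its expected time to reach $\ell$ is therefore at most $\ell^2$. By Markov's inequality, $\sum_{n\le2\ell^2}\Pr(X_n=\ell)\ge1/2$. Using (7),

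$$\chi_{ij}\ge E_\ell\sum_nw_n\Pr(X_n=\ell)\ge c\lambda\ell^{-6}\ge c\lambda^7k^{-6}.$$

**Case 2: $\ell>64k/\lambda$.** We have $\mathbb E(1-\xi^2)^{-1}=(D-3)/(D-4)\le2$. Hence (9) gives

$$|P_\ell(t)|\le\mathbb E e^{-\ell(1-t^2)(1-\xi^2)/2}\le\frac2{\ell(1-t^2)}.$$

Pairs with $1-\langle x,x'\rangle^2\ge1/(4k)$ therefore contribute at most $\lambda/2$ to $E_\ell$. The remaining pairs have mass at least $\lambda/2$ under $(\nu_i+\nu_j)^{\otimes2}$. In each such pair, $x'$ lies within $(2k)^{-1/2}$ of $x$ or $-x$.

It follows that some ball of radius $(2k)^{-1/2}$ has mass at least $\lambda/16$ under one of the two measures, say $\nu_i$. Choose a point $x_0$ of orbit $i$ in this ball, and define

$$F(x)=\Big(\frac{1+\langle x_0,x\rangle}2\Big)^k=\Big(1-\frac{\|x-x_0\|^2}4\Big)^k.$$

This function is nonnegative, at least $1/2$ on the ball, and at most $\lambda/64$ on orbit $j$. Thus $\int F\,d\nu\ge\lambda/64$.

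Since $F$ is a convex combination of the powers $\langle x_0,x\rangle^n$ with $n\le k$, one such $n$ satisfies $\|\tau_n(s_i)-\tau_n(s_j)\|\ge\lambda/64$. Equations (1) and (7) give $\chi_{ij}\ge c\lambda^2k^{-3}$.

As $\lambda\le4$, both cases imply $\chi_{ij}\ge c\rho^{12}\lambda^8$. ∎

## Appendix D: Proof of Theorem 3

Let $f=\mathbb E_{\rm init}\hat\pi$.

### D.1 Part (a)

By Jensen's inequality, it suffices to bound the error of $f$. Constants in this subsection depend on $d$ and $\Theta$. Suppose each set $\{gs_j:g\in C_{\rm train}\}$ can be covered by $\mathcal N$ balls of radius $1/m$.

**The trained function has small norm.** The invariant $(u,v)\mapsto2\langle u,v\rangle$ is 2-Lipschitz on the unit ball and equals $t_j$ on orbit $j$. Distinct orbits are therefore at least $1/(2m)$ apart.

On $\mathbb R^{2d}$, take the function that equals $y_j$ within distance $1/(10m)$ of the training states on orbit $j$, and zero elsewhere. Convolve it with a smooth mollifier of radius $1/(10m)$, and restrict it to the sphere. The result $F$ interpolates the data. Its derivatives of order at most $d$ are bounded by $Cm^d$, and its support has measure at most $Cm\mathcal N m^{-(2d-1)}$. Hence $\|F\|_{H^d}^2\le Cm^2\mathcal N$.

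Kernel gradient flow never increases the Hilbert-space distance to an interpolant. It starts at zero, so

$$\|f\|_{H^d}^2\le Cm^2\mathcal N. \tag{10}$$

**Its orbit averages cannot alternate.** The average $f_G(x)=\mathbb E_gf(gx)$ also satisfies (10). On the rectangle $\Omega=[1/4,3/4]\times[-1/2,1/2]$, define

$$\Phi(r,t)=f_G\Big(\sqrt r\,e_1,\ \sqrt{1-r}\,\big(te_1+\sqrt{1-t^2}\,e_2\big)\Big).$$

The norms of the covariant derivatives of $f_G$ are constant on orbits. Under the uniform measure on the sphere, the orbit coordinates $(r,t)$ have density bounded below on $\Omega$. The chain rule therefore gives $\|\Phi\|_{H^d(\Omega)}\le C\|f_G\|_{H^d}$.

For $1\le i\le m-d$, set

$$\Lambda_i=2^{-d}\sum_{l=0}^d\binom dl\,y_{i+l}\,\Phi(1/2,t_{i+l}).$$

Up to sign, this is a normalised finite difference of order $d$, so it vanishes on polynomials of degree below $d$. Let $\Omega_i\subset\Omega$ be the square of side $d/m$ centred on its evaluation points. Point evaluation is bounded on $H^d$ in two dimensions. The Bramble–Hilbert lemma and rescaling thus give

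$$\Lambda_i^2\le Cm^{2-2d}\int_{\Omega_i}|\nabla^d\Phi|^2.$$

Each point belongs to at most $d+1$ of these squares. By (10),

$$\frac1{m-d}\sum_i\Lambda_i^2\le Cm^{3-2d}\mathcal N.$$

If $\mathcal N\le cm^{2d-3}$, the average of the $\Lambda_i$ is at most $1/4$. The binomial weights sum to one, so

$$\sum_j|y_j-f_G(s_j)|\ge\sum_i(1-\Lambda_i)\ge\tfrac34(m-d)\ge m/2.$$

Jensen's inequality over $g$ now gives the claimed error. Since we can take $\mathcal N=|C_{\rm train}|$, the first assertion follows.

**Finite subgroups cannot cover the orbits.** By Jordan's theorem, every finite subgroup of $O(d)$ has an abelian subgroup whose index is bounded in terms of $d$ alone. An abelian subgroup is conjugate into $SO(2)^l\times\{\pm1\}^{d-2l}$ for some $l\le d/2$. We can therefore take $\mathcal N\le Cm^{\lfloor d/2\rfloor}$, uniformly over finite subgroups. As $\lfloor d/2\rfloor<2d-3$, the preceding argument applies for all sufficiently large $m$.

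### D.2 Part (b)

We adapt the parity argument of Minsky and Papert (1969). Choose $A,A'$ with $AA'=1/(2m)$ and $A^2+A'^2=1-1/(2m)$. Define the unit vectors

$$u=\big(A,A',(2m)^{-1/2},0,\dots,0\big),\qquad v=\big(A',A,(2m)^{-1/2},0,\dots,0\big).$$

For $r\in\{\pm1\}^3$, let $v_r$ be obtained by multiplying the first three coordinates of $v$ by $r_1,r_2,r_3$. Put $x_r=(u,v_r)/\sqrt2$.

Since $\langle u,v_r\rangle=(r_1+r_2+r_3)/(2m)$, each $x_r$ lies on one of the orbits in (2). Flipping one sign moves it to an adjacent orbit. The teacher's action at $x_r$ is thus $r_1r_2r_3$, up to a common sign.

The function $f$ is a linear combination of kernel sections at training states. The second vector of every training state has at most two nonzero coordinates. Each section evaluated at $x_r$ therefore depends on at most two of the signs, and

$$\sum_rr_1r_2r_3\,f(x_r)=0.$$

So $f$ cannot have the teacher's sign at all eight states. ∎
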